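# Greatest Markov-Equivalent Graphs on Path Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** W-separation describes conditional independences between the past and the future of a stochastic process by a directed mixed graph, which may have cycles and latent confounding. Kempf, Kilbertus and Manten (2026) proved that each of its Markov equivalence classes has a greatest element. Their proof develops a theory of inducing walks and then adds edges one at a time, rerouting open walks in a long case analysis. We give a short, self-contained proof of the full theorem. Each separation extends to a set of nodes that is ancestral in all graphs of the class at once. On this set, a single comparison of moral graphs treats all additional edges simultaneously. We also recover the known criteria for adding an edge and show that their only graph-dependent condition is redundant.

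## 1 Introduction & Related Work

Conditional independence tests determine a causal graph only up to Markov equivalence. A learning algorithm therefore needs a representative of each equivalence class. The situation is especially convenient when one member of the class contains all the others, since an edge missing from that member is missing from every graph in the class.

For dynamical systems, the direction of time often provides such a greatest element. Mogensen and Hansen (2020) proved this for directed mixed graphs (DMGs) under $\mu$-separation, which represents local independence. Manten et al. (2025) proved it for directed graphs under E-separation, which is read from a lifted graph with a past and a future copy of each node. Kempf et al. (2026) introduced W-separation, in which the two copies can be conditioned on separately, and obtained a greatest element for all DMGs. This is their main theorem and the subject of the present paper.

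To our knowledge, theirs is the only earlier proof. Following the plan of Mogensen and Hansen, it **(i)** characterizes inseparability by asymmetric inducing walks, **(ii)** develops a second, symmetric kind of inducing walk, **(iii)** proves one edge-addition theorem for bidirected edges and another for directed edges, and **(iv)** shows that the criterion for directed edges is constant on each class. Step (iii) is delicate because a new directed edge changes ancestors and strongly connected components. It can therefore open walks that do not use it.

Our proof needs none of these four steps. Given a separation, we take a maximal set of nodes within which the conditioning set may be enlarged freely. Such a set is defined by the independence model, yet it is always ancestral. It is therefore ancestral in every equivalent graph and in their union. We show that on this set the union has no new moral edges, so the separation survives.

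Several ingredients are classical. The moralization criterion is due to Lauritzen et al. (1990). It was extended to mixed graphs by Richardson and Spirtes (2002) and Richardson (2003), and to $\sigma$-separation by Forré and Mooij (2017, Section 2.8). Lemma 1 is a version of it. Testing separability by conditioning on ancestors goes back to Verma and Pearl (1990). Our stable sets localize the stable independence of de Waal and van der Gaag (2004). Lemma 2 strengthens the familiar fact that ancestors can be added to a separating set, known as ordered upward stability (Sadeghi, 2017; Meek and Sadeghi, 2026). Condition b) of Definition 4 is a set-valued counterpart of two conditions that Kempf et al. impose on potential parents. Our contribution is the reduction to a common ancestral set and the comparison of moral graphs on it. Every result that we use, including Lemma 1, is proved in Appendix A.

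## 2 Graphs and Separation

We use the definitions of Kempf et al. (2026). Nodes stand for coordinate processes, but all arguments below are graph-theoretic.

### 2.1 Graph Terminology

A *DMG* consists of a finite node set, directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$. Cycles, loops, and different edges between the same two nodes are allowed. We write $\mathcal G\subseteq\mathcal H$ if $\mathcal G$ and $\mathcal H$ have the same nodes and each edge of $\mathcal G$ belongs to $\mathcal H$.

Parents, ancestors and descendants are denoted by $\operatorname{pa}$, $\operatorname{anc}$ and $\operatorname{des}$, and each node is its own ancestor and descendant. Two nodes lie in the same *strongly connected component* if each is an ancestor of the other. A set $S$ is *ancestral* if $\operatorname{pa}(S)\subseteq S$.

**$\sigma$-Separation.** An inner position on a walk is a *collider* if both adjacent edges have a head there. All other positions are *non-colliders*. A non-collider is *blockable* if it is an endpoint, or if it is the tail of an adjacent edge of the walk that leaves its strongly connected component. A walk is *open given $Z$* if its colliders lie in $\operatorname{anc}(Z)$ and its blockable non-colliders lie outside $Z$. Two nodes are *$\sigma$-separated given $Z$* if no walk between them is open given $Z$. This always holds when $Z$ contains one of the two nodes.

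### 2.2 W-Separation

**Lifted graph.** Let $\mathcal G$ be a DMG on $V$. Its *lift* $\tilde{\mathcal G}$ has node set $\tilde V=V_0\sqcup V_1$, consisting of a past copy $v_0$ and a future copy $v_1$ of each $v\in V$. The edges are obtained as follows:

- an edge $u\to v$ with $u\ne v$ gives $u_i\to v_j$ for all $i\le j$;
- a loop $v\to v$ gives only $v_0\to v_1$;
- an edge $u\leftrightarrow v$ gives $u_i\leftrightarrow v_j$ for all $i,j$.

We write $x\perp_{\mathcal G}y\mid Z$ for $\sigma$-separation in the lift $\tilde{\mathcal G}$.

**Definition 1 (W-independence model).** The model $\mathcal I_W^{\mathcal G}$ is the set of quadruples $(A,B,C,D)$ of subsets of $V$ such that
$$a_0\perp_{\mathcal G}b_1\mid C_0\cup D_1\qquad\text{for all }a\in A,\ b\in B.$$
The *Markov equivalence class* $[\mathcal G]_W$ consists of all DMGs on $V$ with this model.

The model thus records exactly the triples $(x,y,Z)$ with $x\in V_0$, $y\in V_1$, $Z\subseteq\tilde V\setminus\{x,y\}$ and $x\perp_{\mathcal G}y\mid Z$. We call these triples its *separations*. We write $u\rightsquigarrow v$, and call $v$ *inseparable* from $u$, if there is no separation $(u_0,v_1,Z)$. The case $u=v$ is included.

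Adding edges can only enlarge ancestor sets and strongly connected components, so open walks stay open. Hence
$$\mathcal G\subseteq\mathcal H\quad\Longrightarrow\quad\mathcal I_W^{\mathcal H}\subseteq\mathcal I_W^{\mathcal G}.\tag{1}$$

## 3 Moral Graphs of DMGs on Path Spaces

Fix a DMG $\mathcal G$ on $V$. Separations and the relation $\rightsquigarrow$ refer to $\mathcal I_W^{\mathcal G}$. Graph notions for nodes of $\tilde V$ refer to $\tilde{\mathcal G}$ unless another lift is named.

### 3.1 Separation and Stable Sets

We first translate $\sigma$-separation into separation in undirected graphs.

**Definition 2 (Moral graph).** A *link* is an edge of $\tilde{\mathcal G}$ that is bidirected or has both ends in one strongly connected component. Let $S\subseteq\tilde V$ be ancestral. Its *districts* are the connected components formed by the nodes of $S$ and the links between them. We write $\operatorname{dis}_S(x)$ for the district of $x\in S$, and call
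$$F_S(x):=\operatorname{dis}_S(x)\cup\operatorname{pa}(\operatorname{dis}_S(x))$$
the *family* of this district. The *moral graph* $M(S)$ is the undirected graph on $S$ in which distinct nodes are adjacent if they lie in a common family.

Two observations will be used repeatedly.

**(M1)** Districts, families and moral graphs can only grow when the ancestral set is enlarged.

**(M2)** Let $S=\operatorname{anc}(T)$, and let $z\in T$ be an ancestor of no other node of $T$. Every child of $z$ in $S$ must then be an ancestor of $z$, and so is linked to $z$. Thus $z\in F_S(x)$ implies $z\in\operatorname{dis}_S(x)$. In particular, the neighbors of $z$ in $M(S)$ lie in $F_S(z)$ and are pairwise adjacent.

**Lemma 1 (Moralization).** *Let $Z\subseteq\tilde V$, and let $x,y\notin Z$ be distinct. Then $x\perp_{\mathcal G}y\mid Z$ if and only if $Z$ separates $x$ from $y$ in $M(\operatorname{anc}(Z\cup\{x,y\}))$.*

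The ancestral set in Lemma 1 may differ between equivalent graphs. The next definition provides a replacement that depends only on the model.

**Definition 3 (Stable set).** A set $T$ with $Z\cup\{x,y\}\subseteq T\subseteq\tilde V$ is *stable* for a separation $(x,y,Z)$ if
$$x\perp_{\mathcal G}y\mid Y\qquad\text{whenever }Z\subseteq Y\subseteq T.$$
A *maximal stable set* is a set that is inclusion-maximal among the stable sets of some separation.

Since $Z\cup\{x,y\}$ is stable, every separation has at least one maximal stable set.

**Lemma 2.** *Let $(x,y,Z)$ be a separation. A set $T\supseteq Z\cup\{x,y\}$ is stable for it if and only if $Z$ separates $x$ from $y$ in $M(\operatorname{anc}(T))$. Consequently, every maximal stable set is ancestral in $\tilde{\mathcal G}$.*

Both lemmas are proved in Appendix A.1.

### 3.2 Inseparability and Districts

If at least one copy of $v\in V$ lies in a set $S\subseteq\tilde V$, let $\bar v$ be its *latest copy* in $S$. That is, $\bar v=v_1$ if $v_1\in S$, and $\bar v=v_0$ otherwise.

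**Lemma 3.** *Let $S$ be ancestral in $\tilde{\mathcal G}$, and let $u,v\in V$ both have a copy in $S$.*

*i) If $u\rightsquigarrow v$, then $u_i\in F_S(v_j)$ for all $u_i,v_j\in S$ with $i\le j$.*

*ii) If $u\rightsquigarrow v$ and $v\rightsquigarrow u$, then $\bar u$ and $\bar v$ lie in the same district of $S$.*

In words: within an ancestral set, inseparability behaves like a directed edge, and mutual inseparability behaves like a link between the latest copies. See Appendix A.2 for the proof.

### 3.3 Markov Equivalence of DMGs

We now single out two properties shared by all members of $[\mathcal G]_W$. Together they guarantee that no separation is lost.

**Definition 4 (Compatible DMG).** A DMG $\mathcal H$ on $V$ is *compatible* with $\mathcal I_W^{\mathcal G}$ if

a) every edge $u\to v$ of $\mathcal H$ satisfies $u\rightsquigarrow v$, and every edge $u\leftrightarrow v$ of $\mathcal H$ satisfies both $u\rightsquigarrow v$ and $v\rightsquigarrow u$;

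b) every maximal stable set of $\mathcal I_W^{\mathcal G}$ is ancestral in $\tilde{\mathcal H}$.

A compatible DMG may have cycles that $\mathcal G$ lacks. The next lemma controls them.

**Lemma 4.** *Let $\mathcal H$ be compatible with $\mathcal I_W^{\mathcal G}$, and let $K$ be a strongly connected component of $\mathcal H$ with $|K|\ge2$. Then $a\rightsquigarrow b$ for all $a,b\in K$, including $a=b$.*

**Proposition 5.** *If $\mathcal H$ is compatible with $\mathcal I_W^{\mathcal G}$, then $\mathcal I_W^{\mathcal G}\subseteq\mathcal I_W^{\mathcal H}$.*

**Example.** Let $\mathcal G$ consist of $w\to u\to v$ and $v\leftrightarrow w$. Then $(u_0,w_1,\{w_0\})$ is a separation, but $u_0\to v_1\leftrightarrow w_1$ is open given $\{w_0,v_1\}$. Each stable set for this separation therefore contains $w_1$ and omits $v_1$. So b) excludes the edge $v\to w$, although $v\rightsquigarrow w$.

In contrast, the two-node graph with edges $u\leftrightarrow v$, $u\to u$ and $v\to v$ has no separations. The complete DMG is compatible with its model and contains the new cycle $u\to v\to u$.

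**Theorem 6 (Greatest Markov equivalent DMG; Kempf et al., 2026).** *For every DMG $\mathcal G$ there is a DMG $\hat{\mathcal G}\in[\mathcal G]_W$ that contains every member of $[\mathcal G]_W$. Moreover, every DMG $\mathcal H$ with $\mathcal G\subseteq\mathcal H\subseteq\hat{\mathcal G}$ belongs to $[\mathcal G]_W$. In particular, so does every term of an increasing sequence of DMGs from $\mathcal G$ to $\hat{\mathcal G}$.*

The graph $\hat{\mathcal G}$ is the union of all compatible DMGs. Appendix A.3 proves Lemma 4, Proposition 5 and the theorem.

**Potential siblings and parents.** By Theorem 6, an edge can be added to $\mathcal G$ without changing the model exactly when it belongs to $\hat{\mathcal G}$. Although the theorem does not require it, we can also recover the description of these edges given by Kempf et al. They call $v$ and $w$ *potential siblings* if $v\rightsquigarrow w$ and $w\rightsquigarrow v$. They call $v$ a *potential parent* of $w$ under the following conditions, of which the last combines their conditions c) and d):

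**(P1)** $v\rightsquigarrow w$.

**(P2)** $a\rightsquigarrow b$ for all $a,b\in\operatorname{anc}^{\mathcal G}(v)\cap\operatorname{des}^{\mathcal G}(w)$.

**(P3)** For all $x\in V_0$, $y\in V_1$, $Z\subseteq\tilde V$ and $i\in\{0,1\}$: if $x\perp_{\mathcal G}y\mid Z$ and $x\perp_{\mathcal G}y\mid Z\cup\{w_i\}$, then $x\perp_{\mathcal G}y\mid Z\cup\{v_i\}$.

**Corollary 7.** *The graph $\hat{\mathcal G}$ contains $v\leftrightarrow w$ exactly when $v$ and $w$ are potential siblings. It contains $v\to w$ exactly when $v$ is a potential parent of $w$. Furthermore, (P1) and (P3) imply (P2).*

Condition (P2) is the only one that involves $\mathcal G$ beyond its model. Dropping it gives a definition of potential parents in terms of the independence model alone. The corollary is proved in Appendix A.4.

## 4 Conclusion

We derived the greatest element theorem for W-separation from two facts. Every separation extends to a set that is ancestral throughout the equivalence class, and compatible edges add nothing to the moral graph of that set. The edge-addition criteria become consequences of the theorem. Stable sets rely on the freedom to condition on arbitrary sets of past and future nodes. E-separation lacks this freedom, so our argument does not address the corresponding conjecture of Manten et al. (2025) for DMGs.

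---

# Supplementary Material

## A Proofs

### A.1 Proofs on Separation and Stable Sets

**Proof of Lemma 1.** Put $S=\operatorname{anc}(Z\cup\{x,y\})$.

Consider a walk from $x$ to $y$ that is open given $Z$. Every node on a walk is an ancestor of a collider or of an endpoint, so this walk lies in $S$. Assign to each of its edges the district containing its head or heads. Both ends of the edge lie in the family of that district.

If a position $z$ is not a blockable non-collider, each of its two edges has a head at $z$ or is a link. Both edges are then assigned $\operatorname{dis}_S(z)$. Hence all edges between two consecutive blockable non-colliders are assigned the same district, and these two nodes are equal or adjacent in $M(S)$. The blockable non-colliders, which include $x$ and $y$, therefore connect $x$ to $y$ in $M(S)$ while avoiding $Z$.

Conversely, suppose that $M(S)$ has a path from $x$ to $y$ that avoids $Z$. Any two consecutive nodes $p,q$ on it lie in the family of some district $\Delta$. Join them in $\tilde{\mathcal G}$ by links in $\Delta$, preceded by a directed edge from $p$ into $\Delta$ if $p\notin\Delta$, and followed by a directed edge from $q$ into $\Delta$, traversed backwards, if $q\notin\Delta$. No inner position of this walk is a blockable non-collider. Concatenation gives a walk in $S$ from $x$ to $y$ with no blockable non-collider in $Z$.

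Among all such walks, choose one with the fewest collider positions outside $\operatorname{anc}(Z)$. Suppose that $z$ is such a collider. Then $z$ is an ancestor of $x$ or $y$, say of $x$, through a directed path that avoids $Z$. Replace the part of the walk up to this position by $x\leftarrow\dots\leftarrow z$. All positions on the new part, including $z$, are non-colliders in $S\setminus Z$, and later positions are unaffected. This contradicts minimality, so the chosen walk is open. ∎

**Proof of Lemma 2.** Conditioning sets that contain $x$ or $y$ always separate. So we only need to consider sets $Y$ with $Z\subseteq Y\subseteq T\setminus\{x,y\}$. For these, put $S_Y=\operatorname{anc}(Y\cup\{x,y\})$.

If $Z$ separates $x$ from $y$ in $M(\operatorname{anc}(T))$, then by (M1) each $Y$ separates them in $M(S_Y)$. By Lemma 1, $T$ is stable.

Otherwise, choose an inclusion-minimal $Y$ for which $M(S_Y)$ has a path from $x$ to $y$ avoiding $Z$. This is possible because $Y=T\setminus\{x,y\}$ has the property. Let $\pi$ be a shortest such path in $M(S_Y)$.

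A node $z\in Y\setminus Z$ is an ancestor of no other node of $Y\cup\{x,y\}$, since otherwise $S_{Y\setminus\{z\}}=S_Y$. By (M2) its neighbors are pairwise adjacent, so it does not lie on the shortest path $\pi$. Thus $\pi$ avoids all of $Y$. Lemma 1 gives $x\not\perp_{\mathcal G}y\mid Y$, so $T$ is not stable.

The criterion just proved is the same for $T$ and $\operatorname{anc}(T)$. A maximal stable set $T$ therefore equals $\operatorname{anc}(T)$. ∎

### A.2 Proofs on Inseparability and Districts

**Proof of Lemma 3.** i) Put $R=\operatorname{anc}(\{u_0,v_1\})$. Since $u\rightsquigarrow v$, Lemma 1 with $Z=R\setminus\{u_0,v_1\}$ shows that $u_0$ and $v_1$ are adjacent in $M(R)$. The future node $v_1$ is not an ancestor of the past node $u_0$. So (M2) gives $u_0\in F_R(v_1)$.

Define $\varphi:\tilde V\to\tilde V$ by $\varphi(w_0)=w_i$ and $\varphi(w_1)=w_j$ for all $w\in V$. Since $i\le j$, this map either identifies the ends of an edge or sends it to an edge with the same marks. It therefore preserves ancestry, maps $R$ into $\operatorname{anc}(\{u_i,v_j\})\subseteq S$, and sends each link to a link or a single node. Hence it maps $\operatorname{dis}_R(v_1)$ into $\operatorname{dis}_S(v_j)$, and $F_R(v_1)$ into $F_S(v_j)$. In particular, $u_i=\varphi(u_0)\in F_S(v_j)$.

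ii) Write $\bar u=u_i$ and $\bar v=v_j$, where by symmetry $i\le j$. If the two nodes lie in one strongly connected component, we are done. Otherwise we may assume $u_i\notin\operatorname{anc}(v_j)$. For $i=j$, this is achieved by exchanging $u$ and $v$ if necessary. For $i<j$, it holds because $u_0\in\operatorname{anc}(v_1)$ would imply $u_1\in\operatorname{anc}(v_1)\subseteq S$, contrary to $\bar u=u_0$.

Now put $R=\operatorname{anc}(\{u_i,v_j\})\subseteq S$. Part i) gives $u_i\in F_R(v_j)$. Then (M2) and (M1) give $u_i\in\operatorname{dis}_R(v_j)\subseteq\operatorname{dis}_S(v_j)$. ∎

### A.3 Proofs on the Greatest Markov Equivalent DMG

Throughout this subsection, the symbols $F_S$ and $M(S)$ refer to $\tilde{\mathcal G}$.

**Proof of Lemma 4.** Fix $a\in K$. We claim that for every edge $u\to v$ of $\mathcal H$ between distinct nodes of $K$,
$$a\rightsquigarrow v\quad\Longrightarrow\quad a\rightsquigarrow u.\tag{2}$$

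Suppose that $a\rightsquigarrow v$ and that $(a_0,u_1,Z)$ is a separation. Let $S$ be a maximal stable set for it. The set $S$ is ancestral in $\tilde{\mathcal G}$ by Lemma 2, and in $\tilde{\mathcal H}$ by b). Since $v$ is an ancestor of $u$ in $\mathcal H$, we have $v_1\in S$. By a), $u\rightsquigarrow v$. Lemma 3 i) now places both $a_0$ and $u_1$ in $F_S(v_1)$. They are thus adjacent in $M(S)$, although $Z$ separates them there by Lemma 2. This proves (2).

Since $|K|\ge2$, the graph $\mathcal H$ has an edge $a\to c$ with $c\in K$, and $a\rightsquigarrow c$ by a). Every $b\in K$ has a directed path to $c$ within $K$. Applying (2) backwards along this path gives $a\rightsquigarrow b$. ∎

**Proof of Proposition 5.** Let $(x,y,Z)$ be a separation and $S$ a maximal stable set for it. As above, $S$ is ancestral in both lifts, and $Z$ separates $x$ from $y$ in $M(S)$.

It suffices to show that every family of $S$ in $\tilde{\mathcal H}$ is contained in a family of $S$ in $\tilde{\mathcal G}$. The moral graph of $S$ in $\tilde{\mathcal H}$ is then a subgraph of $M(S)$. So (M1) and Lemma 1, applied to $\mathcal H$, give $x\perp_{\mathcal H}y\mid Z$.

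Let $\Delta$ be a district of $S$ in $\tilde{\mathcal H}$. If $\Delta=\{v_j\}$, its family is contained in $F_S(v_j)$ by a) and Lemma 3 i).

Suppose that $|\Delta|\ge2$. Whenever $u_i$ and $v_j$ are joined by a link of $\tilde{\mathcal H}$, we have $u\rightsquigarrow v$ and $v\rightsquigarrow u$. For a bidirected link this is a). A directed link has $i=j$, because no directed edge leads from the future to the past. Then $u$ and $v$ are distinct nodes of one strongly connected component of $\mathcal H$, and Lemma 4 applies.

Since $\Delta$ is connected by such links, Lemma 3 ii) shows that $F:=F_S(\bar v)$ is the same set for all $v_j\in\Delta$. This set contains the whole family of $\Delta$ in $\tilde{\mathcal H}$:

- A future node $u_1\in\Delta$ equals $\bar u$, so it lies in $F$.
- A past node $u_0\in\Delta$ is linked in $\tilde{\mathcal H}$ to some $v_j\in\Delta$. So $u\rightsquigarrow v$, and Lemma 3 i) gives $u_0\in F_S(\bar v)=F$.
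- A parent $u_i$ of $v_j\in\Delta$ in $\tilde{\mathcal H}$ satisfies $u\rightsquigarrow v$ and $i\le j$. The index of $\bar v$ is at least $j$, so Lemma 3 i) gives $u_i\in F_S(\bar v)=F$. ∎

**Proof of Theorem 6.** Let $\hat{\mathcal G}$ be the union of all DMGs compatible with $\mathcal I_W^{\mathcal G}$. Conditions a) and b) constrain each edge separately. Hence $\hat{\mathcal G}$ and all its subgraphs are compatible.

Every $\mathcal H\in[\mathcal G]_W$ is compatible. Condition a) holds because a walk with a single edge is open given any set that avoids its endpoints. Condition b) is Lemma 2 applied to $\mathcal H$, which has the same stable sets as $\mathcal G$. Thus $\hat{\mathcal G}$ contains every member of $[\mathcal G]_W$, including $\mathcal G$.

Finally, let $\mathcal G\subseteq\mathcal H\subseteq\hat{\mathcal G}$. Proposition 5 and (1) give
$$\mathcal I_W^{\mathcal G}\subseteq\mathcal I_W^{\mathcal H}\subseteq\mathcal I_W^{\mathcal G}.$$
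So $\mathcal H\in[\mathcal G]_W$. This applies in particular to $\mathcal H=\hat{\mathcal G}$. ∎

### A.4 Proofs on Potential Siblings and Parents

**Proof of Corollary 7.** Condition b) does not constrain bidirected edges, which proves the first assertion.

*Every edge $v\to w$ of $\hat{\mathcal G}$ satisfies (P1)–(P3).* Condition (P1) is a). For (P2), the nodes $a,b,v,w$ lie in one strongly connected component of $\hat{\mathcal G}$. If it is a single node, (P1) applies, and otherwise Lemma 4 applies.

Condition (P3) is trivial if $v=w$, or if $Z$ contains $x$ or $y$. In the remaining case, its hypothesis says that $Z\cup\{x,y,w_i\}$ is stable for the separation $(x,y,Z)$. A maximal stable superset contains $v_i$ by b), and so $x\perp_{\mathcal G}y\mid Z\cup\{v_i\}$.

*If (P1) and (P3) hold, then $v\to w$ belongs to $\hat{\mathcal G}$.* We must check b) for this edge. Let $S$ be a maximal stable set for $(x,y,Z)$, and suppose that $w_i\in S$. Applying (P3) to every conditioning set between $Z$ and $S$ shows that $S\cup\{v_i\}$ is stable. Hence $v_i\in S$. To cover the lifted edge $v_0\to w_1$, it remains to show that $v_1\in S$ implies $v_0\in S$.

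Suppose that $v_1\in S$ and $v_0\notin S$. Then $v_0$ is an ancestor of no node of $S$. The set $S'=S\cup\{v_0\}$ is ancestral, because $\operatorname{pa}(v_0)\subseteq\operatorname{pa}(v_1)\subseteq S$. By the maximality of $S$ and Lemma 2, $M(S')$ has a path from $x$ to $y$ avoiding $Z$. By (M2), a shortest such path also avoids $v_0$.

Within $S'$, all edges at $v_0$ have a head there, and all links at $v_0$ are bidirected. Replacing $v_0$ by $v_1$ therefore preserves edges with their marks and sends links to links. It thus maps each family of $S'$ into a family of $S$. So the path lies in $M(S)$, contradicting Lemma 2. ∎
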